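\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathfrak{B}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{A derivative-free continuous-time Willems' lemma\\ with $n+m$ data columns for rough inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a system with $m$ inputs, order $n$ and lag at most $L$, the continuous-time Willems' lemma of Lopez, M\"uller and Rapisarda uses at least $n+m(L+1)$ shifted copies of the input-output data, together with $L$ derivatives of these data. We replace its conditions on the time-varying coefficients by equations that contain only the undifferentiated data, and we admit $L^2$ limits of approximate solutions. For bounded data on a bounded horizon, we prove that this represents all square-integrable trajectories exactly if and only if the input-state data matrix has uniformly full row rank and the measured input is rough in a precise sense. The state is never measured. For controllable time-invariant systems and non-pathological shifts, suitable inputs achieve this with $n+m$ copies, and fewer copies never do. If trajectories need only be obtained as $L^2$ limits, then $m+p+1$ copies suffice for a controllable system with $p$ outputs and a full row rank output matrix, for suitable inputs with dense jumps. Both representation theorems cover smooth periodic coefficients under pointwise versions of observability and controllability. We also solve the data-based simulation problem with an a posteriori error bound.
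\end{abstract}

\section{Introduction}
Direct data-driven control starts from a description of all trajectories of a plant in terms of measured ones. In discrete time, the fundamental lemma \cite{WRM} gives such a description by linear combinations of shifted input-output data. In continuous time, finitely many shifts can be used if the coefficients vary with time. This was shown in \cite{LM}, where the coefficients solve a differential equation involving the measured state. Lopez, M\"uller and Rapisarda \cite[Proposition~2]{LMR} removed the state from this equation. In exchange, their result needs $L$ derivatives of the data, where $L$ bounds the lag, and it generates only differentiable trajectories. It also needs $n+m(L+1)$ data columns, whereas the rank condition of \cite{LM} concerns a matrix with $n+m$ rows.

Several other representations are now available, of which we recall those for time-invariant systems. Chebyshev expansions are used in \cite{RCW}. A Gramian of the data and their derivatives is used in \cite{SFRW} and is converted into an image representation in \cite{OSWF,RSW}. Differentiation can be avoided by integrating against test functions, as in \cite{Wak}. Two recent derivative-free results are closest to ours. In \cite{XNYX}, the state in the method of \cite{LM} is replaced by a filtered substitute state of dimension $(m+2)n$. In \cite{EZW}, the behavior is the closure of the range of an integral operator formed from a continuum of shifts, and the closure cannot be omitted. None of these works gives an exact representation by $n+m$ columns of input-output data.

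We obtain such a representation. Throughout, the horizon and the data are bounded, and the system is observable at each time, with constant or smooth periodic coefficients. Our contributions are the following.
\begin{itemize}
\item We state equations for the coefficients that contain no derivatives of the data. We characterize the data for which their generalized solutions generate the whole behavior (Theorem~\ref{th:main}). The theorem has one case for each degree of smoothness $d=0,\dots,L$. The case $d=L$ recovers \cite[Proposition~2]{LMR}. The case $d=0$ requires a rough input and yields all $L^2$ trajectories.
\item For controllable time-invariant systems and non-pathological shifts, we design inputs for which $n+m$ columns suffice. No data achieve this representation with fewer.
\item For controllable systems whose output matrix has full row rank $p$, and inputs with suitable dense jumps, we show that $m+p+1$ columns generate all trajectories as $L^2$ limits, provided the data matrix has full row rank almost everywhere (Theorem~\ref{th:limit}). If $p<n$, this number is optimal among inputs with one-sided limits.
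\item We solve the simulation problem with an error bound that remains valid for noisy data.
\end{itemize}

Some of our tools come from elsewhere. Defining solutions by closing the graph of an operator goes back to Friedrichs \cite{Fri}. The principle that a rough signal cannot be cancelled by more regular terms underlies the pathwise Norris and Doob--Meyer lemmas \cite{HP,FS}. Rough inputs are used in \cite{BHOT} to identify finitely many coefficients from one solution. Our input design adapts arguments of \cite{LM,vW}.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} contains the representations and the input design. Section~\ref{sec:sim} treats simulation, and Section~\ref{sec:concl} concludes the paper.

\subsection*{Notation}
Fix $\tau>0$ and let $\I=(0,\tau)$. Integrals without limits are over $\I$. \emph{Smooth} means $C^\infty$ on $[0,\tau]$, \emph{bounded} means essentially bounded, and derivatives are taken in the sense of distributions on $\I$. We write $H^k$ and $H^k_0$ for the usual Sobolev spaces on $\I$, with $H^0_0=L^2$, and $H^{-k}$ for the dual of $H^k_0$. The norms are $\|\cdot\|_k$ and $\|\cdot\|_{-k}$. The norm $\|f\|_{-k}$ is equivalent to the $L^2$ distance from a $k$-fold integral of $f$ to the polynomials of degree less than $k$.

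We use three standard facts. Differentiation is bounded from $H^{-k}$ to $H^{-k-1}$. Multiplication by a function in $H^k$, $k\ge1$, is bounded on $H^j$, $H^j_0$ and $H^{-j}$ for $0\le j\le k$. If $f^{(k)}\in H^j$ with $j\geq 0$, then $f\in H^{j+k}$.

The symbol $\col$ denotes vertical stacking, and $K^\dagger=K^\top(KK^\top)^{-1}$ if $K$ has full row rank. For fixed $T>0$ and $M\ge0$ we put
\[
\mH(w)(t):=\begin{bmatrix}w(t)&w(t+T)&\cdots&w(t+MT)\end{bmatrix}.
\]
This matrix has $N:=M+1$ columns.

\section{Problem statement}\label{sec:prob}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$ and $n,m,p\ge1$. The unknown matrices are $C^\infty$ and $T$-periodic functions of time. In particular, they may be constant. For a matrix function $\xi$ with $n$ columns, put $\nabla\xi:=\dot\xi+\xi A$. Along solutions of \eqref{eq:sys},
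\begin{equation}\label{eq:key}
(\xi x)'=(\nabla\xi)x+\xi Bu .
\end{equation}
Let $C_i:=\nabla^iC$. We assume throughout that an integer $L\ge1$ is known with
\begin{equation}\label{eq:obs}
\rank\col(C_0,\dots,C_{L-1})(t)=n\quad\text{for all }t,
\end{equation}
see \cite{SM}. For constant matrices, this says that the realization is observable and its lag is at most $L$.

The behavior $\B$ is the set of all $\col(u,y)\in L^2$ that satisfy \eqref{eq:sys} on $\I$ for some $x\in H^1$. By \eqref{eq:obs} this state is unique, and by variation of constants $\B$ is closed in $L^2$. We write $\B^d$ for the set of trajectories with input in $H^d$, so that $\B^0=\B$.

One trajectory $w=\col(u,y)$ with bounded input is measured on $(0,\tau+MT)$. Its state $x$ is not measured. On $\I$ we define
\[
U=\mH(u),\quad Y=\mH(y),\quad W=\mH(w),\quad X=\mH(x).
\]
Then $\dot X=AX+BU$ and $Y=CX+DU$, and $X$ is Lipschitz. Periodicity is needed only for these two identities. Theorems~\ref{th:main} and~\ref{th:limit} therefore also hold for non-periodic coefficients if the columns come from $N$ experiments on $\I$.

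For constant matrices and differentiable data, \cite[Proposition~2]{LMR} represents the sufficiently differentiable trajectories as $W\alpha$, where
\begin{equation}\label{eq:lmr}
W^{(i)}\dot\alpha=0,\qquad i=0,\dots,L-1.
\end{equation}
Its informativity hypothesis is that $\col(W,\dots,W^{(L)})$ has rank $n+m(L+1)$ at all times.

\begin{problem}
Find conditions on $\alpha$ that involve only the undifferentiated matrix $W$. Determine for which data, and for how few columns, they yield $\B=\{W\alpha\}$.
\end{problem}

\section{Main results}\label{sec:main}

\subsection{Equations without derivatives of the data}
For a distribution $h$ and a smooth function $\beta$, induction on $i$ gives
\begin{equation}\label{eq:leib}
h^{(i)}\beta=\sum_{j=0}^i(-1)^j\binom ij\big(h\beta^{(j)}\big)^{(i-j)} .
\end{equation}
Taking $h=W$ and $\beta=\dot\alpha$, we see that for smooth $\alpha$ the equations \eqref{eq:lmr} are equivalent to
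\begin{equation}\label{eq:raw}
W\alpha^{(j)}=0,\qquad j=1,\dots,L.
\end{equation}
This removes the derivatives from the data. To reduce the number of columns as well, we enlarge the solution set. For smooth $\alpha$ and an integer $k\ge0$, define the residual
\[
\rho_k(\alpha):=\sum_{j=1}^L\|W\alpha^{(j)}\|_{-k-j}.
\]

\begin{definition}\label{def:S}
A function $\alpha\in L^2(\I,\R^N)$ is a \emph{generalized solution} of \eqref{eq:raw} if there are smooth $\alpha_\nu$ with $\alpha_\nu\to\alpha$ in $L^2$ and $\rho_0(\alpha_\nu)\to0$. The set of generalized solutions is denoted by $\mS$.
\end{definition}

The set $\mS$ is determined by $W$ and $L$ alone. We first show that the residual controls quantities that were not measured.

\begin{proposition}\label{prop:res}
For each $k\ge0$ there is a constant $c$, independent of the data, such that for all smooth $\alpha$ and $0\le i<L$,
\begin{align*}
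\|U^{(i)}\dot\alpha\|_{-k-1-i}+\|C_iX\dot\alpha\|_{-k-1-i}&\le c\rho_k(\alpha),\\
\|X\dot\alpha\|_{-k-L}&\le c\rho_k(\alpha).
\end{align*}
\end{proposition}
\begin{proof}
The bound on $U^{(i)}\dot\alpha$ follows from \eqref{eq:leib}. We claim that
\[
\|C_iX\alpha^{(j)}\|_{-k-i-j}\le c\rho_k(\alpha)\quad\text{if } j\ge1,\ i+j\le L.
\]
For $i=0$ this holds because $CX=Y-DU$. By \eqref{eq:key}, for all $j\ge0$,
\begin{multline}\label{eq:rec}
C_{i+1}X\alpha^{(j)}=(C_iX\alpha^{(j)})'\\-C_iBU\alpha^{(j)}-C_iX\alpha^{(j+1)},
\end{multline}
and the claim follows by induction on $i$. Now take $j=1$. The last bound holds because the matrix in \eqref{eq:obs} has a smooth left inverse.
\end{proof}

\subsection{Informative data and rough inputs}
Let $0\le d\le L$, and suppose that $U,\dots,U^{(d)}$ are bounded. Put
\[
Z_d:=\col(X,U,\dots,U^{(d-1)}),\quad G_d:=\col(Z_d,U^{(d)}).
\]
Thus $Z_0=X$ and $G_0=\col(X,U)$. The matrix $Z_d$ is Lipschitz.

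\begin{definition}\label{def:inf}
The data are \emph{informative of order $d$} if $G_dG_d^\top\succeq\delta I$ almost everywhere, for some $\delta>0$. The matrix $U$ is \emph{rough of order $d$} if the only row function $\eta\in H^{d+1}$ with $\eta U\in H^{d+1}$ is $\eta=0$.
\end{definition}

Roughness concerns the input only. If $m=1$, for example, $U$ is rough of order $0$ whenever $u$ has a dense set of jumps or is continuous and nowhere differentiable.

We analyze $\mS$ by duality. A tuple of row functions $\psi\in L^2$ and $\phi_j\in H_0^{k+j}$, $j=1,\dots,L$, is called a \emph{$k$-annihilator} if
\begin{equation}\label{eq:ann}
\int\psi\beta+\sum_{j=1}^L\int\phi_jW\beta^{(j)}=0\quad\text{for all smooth }\beta .
\end{equation}
By definition, $\alpha\in\mS$ if and only if $(\alpha,0,\dots,0)$ lies in the closure of the subspace of all $(\beta,W\dot\beta,\dots,W\beta^{(L)})$ in $L^2\times H^{-1}\times\dots\times H^{-L}$. The Hahn--Banach theorem gives
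\begin{equation}\label{eq:HB}
\alpha\in\mS\iff\int\psi\alpha=0\ \text{ for all $0$-annihilators}.
\end{equation}

\begin{proposition}\label{prop:ann}
For every $k$-annihilator we have $\psi=\dot g$, where $g\in H^1$ is of the form
\begin{equation}\label{eq:g}
g=\xi X+\sum_{i=0}^{L-1}(\eta_iU)^{(i)},
\end{equation}
with $\xi\in H_0^{k+1}$ and $\eta_i\in H_0^{k+1+i}$. Suppose in addition that $U,\dots,U^{(d)}$ are bounded, and that $d=L$ or $U$ is rough of order $d$. Then $g=\zeta Z_d$ for some $\zeta\in H_0^{k+1}$.
\end{proposition}
\begin{proof}
Taking compactly supported $\beta$ in \eqref{eq:ann} gives $\psi=\dot g$ with
\[
g:=\sum_{i=0}^{L-1}(-1)^i(\phi_{i+1}W)^{(i)} .
\]
Since $\psi\in L^2$, we have $g\in H^1$. Write $\phi_{i+1}W=aX+bU$ with $a,b\in H_0^{k+1+i}$. For $i\ge1$, \eqref{eq:key} gives
\[
(aX)^{(i)}=((\nabla a)X)^{(i-1)}+(aBU)^{(i-1)},
\]
where $\nabla a$ and $aB$ belong to $H_0^{k+i}$. Repeating this step yields \eqref{eq:g}.

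For the second claim, Leibniz's rule gives
\[
\xi X+\sum_{i<d}(\eta_iU)^{(i)}=\zeta Z_d,\qquad\zeta\in H_0^{k+1},
\]
and this function is in $H^1$. It remains to show that $\eta_i=0$ for $i\ge d$. There is nothing to show if $d=L$. Otherwise, suppose that $i\ge d$ is the largest index with $\eta_i\ne0$. Then
\[
(\eta_iU)^{(i)}=(g-\zeta Z_d)-\sum_{d\le l<i}(\eta_lU)^{(l)} .
\]
Integrate $i$ times. The first term on the right gives a function in $H^{i+1}$. Since $\eta_lU\in H^d$, the term with index $l$ gives a function in $H^{d+i-l}$. Hence $\eta_iU\in H^{d+1}$. As $\eta_i\in H^{d+1}$, this contradicts roughness.
\end{proof}

\subsection{From input-output data to the full behavior}
We can now state our main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:obs}. Let $0\le d\le L$, and let $U,\dots,U^{(d)}$ be bounded.
\begin{enumerate}
\item Every $\alpha\in\mS$ satisfies $W\alpha\in\B^d$ and
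\begin{equation}\label{eq:state}
(Z_d\alpha)'=\dot Z_d\,\alpha .
\end{equation}
\item If $d=L$ or $U$ is rough of order $d$, then $\mS$ is the set of all $\alpha\in L^2$ that satisfy \eqref{eq:state}.
\item The equality
\begin{equation}\label{eq:rep}
\B^d=\{W\alpha\mid\alpha\in\mS\}
\end{equation}
holds if and only if the data are informative of order $d$ and, when $d<L$, $U$ is rough of order $d$. In particular, \eqref{eq:rep} requires $N\ge n+m(d+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $Z=Z_d$ and $G=G_d$. With $z=\col(x,u,\dots,u^{(d-1)})$ and $v=u^{(d)}$, system \eqref{eq:sys} becomes
\begin{equation}\label{eq:ext}
\dot z=\hat Az+\hat Bv,\qquad w=\Pi\col(z,v),
\end{equation}
with smooth matrices. The elements of $\B^d$ correspond bijectively to the solutions $(z,v)$ of \eqref{eq:ext}, in which $z(0)$ and $v\in L^2$ are arbitrary. Moreover, $\dot Z=[\hat A\ \ \hat B]G$ and $W=\Pi G$. Consequently, $\alpha\in L^2$ satisfies \eqref{eq:state} if and only if $G\alpha$ solves \eqref{eq:ext}. In that case $G\alpha$ is the solution corresponding to $W\alpha\in\B^d$.

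\emph{Statement 1).} Let $\alpha_\nu$ be as in Definition~\ref{def:S}. By Proposition~\ref{prop:res},
\[
(Z\alpha_\nu)'-\dot Z\alpha_\nu=Z\dot\alpha_\nu\to0\quad\text{in }H^{-L}.
\]
Since $Z$ and $\dot Z$ are bounded, \eqref{eq:state} follows in the limit.

\emph{Statement 2).} Let $\alpha\in L^2$ satisfy \eqref{eq:state}, so that $Z\alpha\in H^1$. By Proposition~\ref{prop:ann}, every $0$-annihilator has $\psi=(\zeta Z)'$ with $\zeta\in H_0^1$. Hence
\[
\int\psi\alpha=\int\big(\dot\zeta\,Z\alpha+\zeta\,(Z\alpha)'\big)=0,
\]
and $\alpha\in\mS$ by \eqref{eq:HB}.

\emph{Statement 3), sufficiency.} Let $\bar w\in\B^d$ correspond to $(\bar z,\bar v)$. By informativity $G^\dagger$ is bounded, so $\alpha:=G^\dagger\col(\bar z,\bar v)$ is in $L^2$. Then $G\alpha=\col(\bar z,\bar v)$. Thus $W\alpha=\bar w$ and \eqref{eq:state} holds, and $\alpha\in\mS$ by 2).

\emph{Necessity of informativity.} Assume \eqref{eq:rep}. By 1), every solution of \eqref{eq:ext} equals $G\alpha$ for some $\alpha\in L^2$. Apply this with $v=0$ to the columns of a fundamental matrix of $\hat A$, and multiply on the right by the inverse of that matrix. This gives a matrix function $\mA\in L^2$ with $G\mA=\col(I,0)$.

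Suppose that $eZ(t_0)=0$ for a unit row vector $e$ and some $t_0\in[0,\tau]$. Since $Z$ is Lipschitz,
\[
1=|eZ(t)\mA(t)|\le c\,|t-t_0|\,|\mA(t)|\quad\text{a.e.},
\]
which contradicts $\mA\in L^2$. So $Z$ has full row rank on $[0,\tau]$, and $Z^\dagger$ is bounded.

Given $v\in L^2$, choose a solution $\col(z,v)=G\alpha$ of \eqref{eq:ext}. Since $z$ is bounded, $\alpha-\mA z\in L^2$, and $G(\alpha-\mA z)=\col(0,v)$. For every $f\in L^2$, the first block of $GZ^\dagger f$ is $f$. Multiplication by $G$ therefore maps $L^2$ onto $L^2$. Its adjoint, multiplication by $G^\top$, is then bounded below. This is informativity of order $d$.

\emph{Necessity of roughness.} Let $d<L$, and suppose that $\eta\in H^{d+1}$ is nonzero and $h:=\eta U\in H^{d+1}$. Take $\alpha\in\mS$ with its sequence $\alpha_\nu$. For $1\le j\le d+1$, we have $h\alpha_\nu^{(j)}=\eta U\alpha_\nu^{(j)}\to0$ in $H^{-j}$. Passing to the limit in \eqref{eq:leib}, with $i=d+1$ and $\beta=\alpha_\nu$, gives
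\[
(\eta U\alpha)^{(d+1)}=h^{(d+1)}\alpha\in L^1 .
\]
Hence $(\eta\bar u)^{(d)}$ is continuous for every generated input $\bar u=U\alpha$. Choose $t_0\in\I$ with $\eta(t_0)\ne0$. Let $\bar u(t)$ be $0$ for $t\le t_0$ and $(t-t_0)^d\eta(t_0)^\top$ for $t>t_0$. Then $\bar u\in H^d$, but $(\eta\bar u)^{(d)}$ jumps at $t_0$. So \eqref{eq:rep} fails.
\end{proof}

\begin{remark}\rm
Generalized solutions need not satisfy \eqref{eq:raw} pointwise. To see why, let $U$ jump from $U_-$ to $U_+$ at some time, and let $\alpha$ change quickly by $a_-$ just before it and by $a_+$ just after it. The integral of $U\dot\alpha$ over this transition is approximately $U_-a_-+U_+a_+$. If $U_+-U_-$ has rank $m$, this can be made zero for any net change $a_-+a_+$. The continuous matrix $X$ allows no such cancellation. Thus the constraint $U\dot\alpha=0$ disappears in the limit, while $X\dot\alpha=0$ remains.
\end{remark}

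\begin{remark}\rm
Smooth solutions of \eqref{eq:raw} cannot save any columns, whatever the data. Suppose that they generate all smooth trajectories. Collect in $\bar W=W\mA$, with $\mA$ smooth, $n+m(L+1)$ such trajectories for which $\col(\bar W,\dots,\bar W^{(L)})$ has independent columns on some interval. By \eqref{eq:leib}, $\bar W^{(i)}=W^{(i)}\mA$ for $i\le L$. If $N<n+m(L+1)$, then $\mA$ has a smooth nonvanishing kernel vector on a subinterval, which contradicts independence.
\end{remark}

\subsection{Inputs that attain the minimal number of columns}
Informativity involves the unmeasured state, but it can be enforced through the input. We give a rough shape to the pulses of the piecewise constant inputs of \cite{LM}. The rank argument below is due to van Waarde \cite{vW}. See \cite{WBW} for a related design in continuous time.

\begin{proposition}\label{prop:design}
Let \eqref{eq:sys} be time-invariant and controllable. Suppose that $T$ is non-pathological, i.e., no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/T$. Let $\gamma:(0,T)\to[1,\infty)$ be measurable and bounded, and suppose that
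\begin{enumerate}
\item $\gamma$ is not of class $H^1$ on any subinterval;
\item $\hat\gamma(\lambda):=\int_0^Te^{-\lambda s}\gamma(s)\,ds\ne0$ for all eigenvalues $\lambda$ of $A$.
\end{enumerate}
Take $N=n+m$ and $u(lT+s)=\gamma(s)\mu_l$ for $0<s<T$. Then, for every $\tau$, every initial state and almost every choice of the amplitudes $\mu_l\in\R^m$, we have $\B=\{W\alpha\mid\alpha\in\mS\}$.
\end{proposition}
\begin{proof}
The samples $x_l=x(lT)$ satisfy $x_{l+1}=A_Tx_l+B_T\mu_l$, where $A_T=e^{AT}$ and $B_T=A_T\hat\gamma(A)B$. Since $T$ is non-pathological, $A$ is a polynomial in $A_T$, so $(A_T,B)$ is controllable. The matrix $A_T\hat\gamma(A)$ is invertible and commutes with $A_T$. Hence $(A_T,B_T)$ is controllable.

Put $q_l=\col(x_l,\mu_l)$ and $\Xi_l=[q_l\ \cdots\ q_{l+M}]$. Then
\begin{equation}\label{eq:fact}
G_0(lT+s)=\begin{bmatrix}e^{As}&*\\0&\gamma(s)I\end{bmatrix}\Xi_l ,
\end{equation}
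and the first factor has a bounded inverse.

We show that the polynomial $\det\Xi_l$ in the amplitudes is not zero, by choosing the columns one at a time. Start with $\mu_l\ne0$. Suppose that $q_l,\dots,q_{l+i-1}$ span a proper subspace $\mathcal V$, and that $q_{l+i}\in\mathcal V$ for every $\mu_{l+i}$. Then $\mathcal V=\mathcal X\times\R^m$, where $\mathcal X$ contains $x_l,\dots,x_{l+i}$. Therefore
\[
A_T\mathcal X+\im B_T=[A_T\ \ B_T]\mathcal V\subseteq\mathcal X .
\]
Controllability gives $\mathcal X=\R^n$, a contradiction. So each new column can be chosen to increase the rank.

For almost all amplitudes, the finitely many matrices $\Xi_l$ with $lT<\tau$ are thus invertible. By \eqref{eq:fact}, the data are informative of order $0$. Finally, let $\eta$ and $\eta U$ be in $H^1$. Since $[\mu_l\ \cdots\ \mu_{l+M}]$ has rank $m$, the function $\gamma(t-lT)\eta(t)$ is of class $H^1$ on $\I\cap(lT,lT+T)$. If $\eta$ were nonzero there, division by one of its components would contradict 1). So $U$ is rough of order $0$, and Theorem~\ref{th:main} applies.
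\end{proof}

Condition 2) holds after adding to $\gamma$ any positive constant, with at most $n$ exceptions. Indeed, $\int_0^Te^{-\lambda s}ds$ vanishes only at the nonzero integer multiples of $2\pi\mathrm i/T$. These are not eigenvalues of the real matrix $A$ when $T$ is non-pathological.

Roughness is needed because $\B$ contains inputs that jump at arbitrary times. If only zero-order-hold inputs are to be generated, finitely many jumps in the data are enough.

\begin{proposition}\label{prop:zoh}
Let $U$ be constant on the cells of a partition $0=t_0<\dots<t_K=\tau$. Suppose that $U(t_i^+)-U(t_i^-)$ has rank $m$ for $0<i<K$, and that $G_0(t_i^+)$ has rank $n+m$ for $0\le i<K$. Then $\{W\alpha\mid\alpha\in\mS\}$ is exactly the set of trajectories whose input is constant on the cells.
\end{proposition}
\begin{proof}
If $\alpha\in\mS$, then $W\alpha\in\B$ by Theorem~\ref{th:main}. On each cell, $(U\alpha_\nu)'=U\dot\alpha_\nu\to0$ as distributions, so $U\alpha$ is constant there.

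Conversely, let $\bar w$ be such a trajectory, with state $\bar x$. On $(t_i,t_{i+1})$ let $\alpha$ be a constant $a_i$ with $G_0(t_i^+)a_i=\col(\bar x(t_i),\bar u(t_i^+))$. Then $U\alpha=\bar u$ and $X\alpha=\bar x$. Hence $W\alpha=\bar w$, and $X(t_i)(a_i-a_{i-1})=0$ by continuity of $\bar x$.

Consider a $0$-annihilator. Inside the cells, \eqref{eq:g} reads $g=\xi X+\eta U$, where $\eta=\sum_i\eta_i^{(i)}\in H_0^1$. Thus $g(0)=g(\tau)=0$. Continuity of $g$ forces $\eta(t_i)=0$ for $0<i<K$. Therefore
\[
\int\psi\alpha=-\sum_{0<i<K}\xi(t_i)X(t_i)(a_i-a_{i-1})=0,
\]
and $\alpha\in\mS$ by \eqref{eq:HB}.
\end{proof}

In the setting of Proposition~\ref{prop:design} with $\tau\le T$, these hypotheses hold with $N=n+m$ for almost all amplitudes if $\gamma$ is a square wave satisfying condition 2).

\subsection{A number of columns independent of the order}
We now require only the convergence of $W\alpha_\nu$, and not that of $\alpha_\nu$. Let $\G_k$ be the set of all $\bar w\in L^2$ for which there are smooth $\alpha_\nu$ with
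\[
W\alpha_\nu\to\bar w\ \text{ in }L^2,\qquad\rho_k(\alpha_\nu)\to0 .
\]
Put $B_0=B$ and $B_{l+1}=AB_l-\dot B_l$. We use the condition
\begin{equation}\label{eq:ctrb}
\rank[B_0\ \cdots\ B_{n-1}](t)=n\quad\text{for all }t,
\end{equation}
which is controllability when the matrices are constant \cite{SM}.

\begin{definition}
The matrix $U$ has \emph{separate jumps} if it has one-sided limits everywhere and, for each entry, the times at which this entry jumps and no other entry does are dense in $\I$.
\end{definition}

For an example, add to a continuous input a sequence of steps with summable nonzero heights, each acting on one channel. Take the step times distinct modulo $T$ and dense in each channel. Separate jumps imply roughness of order $0$: if $\eta$ and $\eta U$ are continuous, then each component of $\eta$ vanishes on a dense set.

\begin{proposition}\label{prop:rank}
Let $U$ have separate jumps, let $r+m\le N$, and let $J\subseteq\I$ be an open interval.
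\begin{enumerate}
\item If $K$ is a continuous $r\times N$ matrix function on $J$, then $\rank\col(K,U)=\rank K+m$ on a dense open subset of $J$.
\item Assume \eqref{eq:ctrb}. If $F$ is an $r\times n$ matrix function of class $C^{n+1}$ with rank $r$ on $J$, then $FX$ has rank $r$ on a subinterval of $J$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Every subinterval of $J$ contains one on which $K$ has constant rank and a minor of that size is bounded away from zero. (The empty minor is $1$.) We border this minor successively by the rows of $U$. For row $i$, choose an unused column $j$, and a time in the current interval at which only $U_{ij}$ jumps. Up to sign, the bordered minor jumps there by the previous minor times the jump of $U_{ij}$. So one of its one-sided limits is nonzero, and it is bounded away from zero on a smaller interval. After $m$ steps the claim follows.

2) We use induction on $r$, the case $r=0$ being trivial. Write $F=\col(F_0,f)$, where $f$ is a row. After shrinking $J$, the matrix $F_0X$ has a Lipschitz right inverse $R$, and $F$ is of class $C^{n+1}$ on the closure of $J$. Suppose that $\rank FX<r$ on all of $J$. Put $a=-fXR$ and $\xi=f+aF_0$. Then $a$ is Lipschitz, $\xi X=0$, and $\xi$ vanishes nowhere.

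Assume, for some $i<n$, that $a^{(i)}$ is Lipschitz and $(\nabla^i\xi)X=0$. This is true for $i=0$. We have $\nabla^{i+1}\xi=a^{(i+1)}F_0+e$, where
\[
e=\nabla^{i+1}f+\sum_{l=0}^i\binom{i+1}{l}a^{(l)}\nabla^{i+1-l}F_0
\]
is Lipschitz. Differentiating $(\nabla^i\xi)X=0$ gives
\[
a^{(i+1)}F_0X+eX+(\nabla^i\xi)BU=0\quad\text{a.e.}
\]
By 1) with $K=\col(F_0X,eX)$, the rows of $U$ are independent modulo those of $K$ on a dense open set. The continuous function $(\nabla^i\xi)B$ therefore vanishes on $J$. It follows that $(\nabla^{i+1}\xi)X=0$ and that $a^{(i+1)}=-eXR$ is Lipschitz.

By induction, $(\nabla^i\xi)B=0$ for all $i<n$. The identity $(\zeta B_l)'=(\nabla\zeta)B_l-\zeta B_{l+1}$ then gives $(\nabla^i\xi)B_l=0$ for $i+l<n$. Taking $i=0$ and using \eqref{eq:ctrb}, we obtain $\xi=0$, a contradiction. So $FX$ has rank $r$ at some point, and hence near it.
\end{proof}

\begin{theorem}\label{th:limit}
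Assume \eqref{eq:obs} and \eqref{eq:ctrb}, and let $C(t)$ have rank $p$ for all $t$.
\begin{enumerate}
\item Let $U$ have separate jumps, $N\ge m+p+1$ and $k\ge n+2$. Then $\G_k=\B$ if and only if $W(t)$ has full row rank for almost all $t$.
\item If the system is time-invariant, then for all $T$ and $\tau$ there are data with $N=m+p+1$ that have separate jumps and satisfy this rank condition.
\item If $p<n$, $N\le m+p$, and $U$ has one-sided limits everywhere, then $\G_k\ne\B$ for every $k\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with two observations that hold for all data and all $k$. Let $\bar w\in\G_k$, with sequence $\alpha_\nu$. By Proposition~\ref{prop:res}, $X\dot\alpha_\nu\to0$ as distributions. The sequence $CX\alpha_\nu$ converges in $L^2$. By \eqref{eq:rec} with $j=0$, every sequence $C_iX\alpha_\nu$ converges as distributions. By \eqref{eq:obs}, $X\alpha_\nu$ tends to a distribution $\bar x$, which satisfies \eqref{eq:sys} with $\bar w$. Variation of constants gives $\bar x\in H^1$. Hence $\G_k\subseteq\B$.

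Next, passing to a subsequence that converges almost everywhere shows that $\bar w(t)\in\im W(t)$ a.e. Consider $n$ independent free responses, together with responses to the $m$ constant unit inputs. At every time, their values $\col(\bar x,\bar u)$ span $\R^{n+m}$, and so their values $\bar w$ span $\R^{m+p}$. Hence $\G_k=\B$ implies that $W$ has full row rank a.e.

1) It remains to prove $\B\subseteq\G_k$ under the rank condition. By the Hahn--Banach theorem, it suffices to show the following: if $\phi_0\in L^2$ and $\psi=\phi_0W$ is the first entry of a $k$-annihilator, then $\int\phi_0\bar w=0$ for all $\bar w\in\B$. Proposition~\ref{prop:ann} with $d=0$ gives
\begin{equation}\label{eq:phi0}
\phi_0W=(\xi X)'=(\nabla\xi)X+\xi BU,\qquad\xi\in H_0^{k+1}.
\end{equation}
Here $\nabla\xi\in H^k\subset C^{n+1}$. Put $F=\col(C,\nabla\xi)$. By \eqref{eq:phi0}, $\col(FX,U)$ has rank at most $m+p$ a.e. If $F$ had rank $p+1$ somewhere, then parts 2) and 1) of Proposition~\ref{prop:rank} would give an interval on which $\col(FX,U)$ has rank $m+p+1$. Therefore $\nabla\xi=\theta C$ for a continuous row function $\theta$.

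Put $\phi=[\xi B-\theta D\ \ \ \theta]$. Then $(\xi\bar x)'=\phi\bar w$ for every trajectory. In particular $\phi W=\phi_0W$, so $\phi=\phi_0$ a.e.\ by the rank condition. Thus $\int\phi_0\bar w=\int(\xi\bar x)'=0$.

2) Let $P(s)$ be the transfer matrix. If constant rows $a,b$ satisfy $a+bP(s)=0$ for infinitely many $s$, then $bC=0$ by controllability, and so $b=0$ and $a=0$. We can therefore successively choose $m+p$ independent vectors $v_i=\col(u_i,P(s_i)u_i)$, with distinct real $s_i$ outside the spectrum of $A$. The signal $w^0(t)=\sum_ie^{s_it}v_i$ is a trajectory. By the Vandermonde determinant, the first $m+p$ columns of $\mH(w^0)$ are independent at all times.

Let $w^1$ be a trajectory whose input matrix has separate jumps, and take $w=w^1+\lambda w^0$. The jumps are unchanged. For each $t$, the determinant of the first $m+p$ columns of $W(t)$ is a nonzero polynomial in $\lambda$. By Fubini's theorem, the rank condition holds for almost all $\lambda$.

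3) Suppose that $\G_k=\B$. Then $W$ is square and invertible a.e. It has at most countably many discontinuities, so $W^{-1}$ is bounded on some interval $J$. For each $\bar w\in\B$, the sequence $\alpha_\nu$ therefore converges in $L^2(J)$ to some $\alpha$. By the first observation, $\col(\bar x,\bar u)=G_0\alpha$ on $J$. The $n+m$ trajectories considered above now give $n+m\le N\le m+p$, which contradicts $p<n$.
\end{proof}

For controllable time-invariant systems with one input and one output, three columns thus suffice in this sense, whatever the order.

\subsection{Relations with the results in \cite{LMR} and \cite{LM}}
Let the system be time-invariant, with data of class $C^{L+1}$. The derivative $y^{(i)}$ equals $C_ix$ plus a linear combination of $u,\dots,u^{(i)}$. By \eqref{eq:obs}, the matrices $\col(W,\dots,W^{(L-1)})$ and $\col(W,\dots,W^{(L)})$ arise from $Z_L$ and $G_L$ by left multiplication with injective matrices. Hence informativity of order $L$ is the hypothesis of \cite{LMR} on $[0,\tau]$. For $\alpha\in C^1$, equation \eqref{eq:state} with $d=L$ is equivalent to \eqref{eq:lmr}. The coefficient $G_L^\dagger\col(\bar z,\bar v)$ in our proof is of class $C^1$ if $\bar u\in C^{L+1}$. The case $d=L$ of Theorem~\ref{th:main} therefore contains the representation of \cite[Proposition~2]{LMR} on every bounded horizon.

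At the other end, \eqref{eq:state} with $d=0$ is the weak form of $X\dot\alpha=0$, the state condition of \cite[Lemma~2]{LM}. For rough inputs, Theorem~\ref{th:main} shows that the input-output equations \eqref{eq:raw}, in the generalized sense, have exactly the same solutions. Not measuring the state then costs no additional columns, however much $L$ overestimates the lag. Input design and nonsmooth inputs were left open in \cite[Remarks~2 and~3]{LMR}. For the present representation, they are covered by Proposition~\ref{prop:design} and the case $d=0$.

Our lower bounds on $N$ concern the representations defined here. They do not bound the record length needed by other methods, such as those of \cite{SFRW,RSW}.

\section{The data-based simulation problem}\label{sec:sim}
Let $\bar w=\col(\bar u,\bar y)\in\B$. We are given $\bar u$ on $\I$ and $\bar y$ on an initial interval $\I_0=(0,\tau_0)$, and we wish to compute $\bar y$ on $\I$. The initial segment replaces the initial derivatives used in \cite{LMR}, which need not exist here.

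We allow measurement errors. The available matrix is $\tilde W=\col(\tilde U,\tilde Y)$, with $\|\tilde W-W\|_0\le\varepsilon$ for some $\varepsilon\ge0$. For smooth $\alpha$ define
\begin{multline*}
E_\varepsilon(\alpha):=\|\tilde U\alpha-\bar u\|_0+\|\tilde Y\alpha-\bar y\|_{L^2(\I_0)}\\
+\sum_{j=1}^L\|\tilde W\alpha^{(j)}\|_{-j}+\varepsilon\|\alpha\|_{L+1}.
\end{multline*}
This quantity is computed from the available signals without differentiating them.

\begin{proposition}\label{prop:sim}
There is a constant $c$, depending only on the system, $L$, $\tau$ and $\tau_0$, such that
\begin{equation}\label{eq:err}
\|\tilde Y\alpha-\bar y\|_0\le c\,E_\varepsilon(\alpha)\quad\text{for all smooth }\alpha .
\end{equation}
If the noise-free data are informative of order $0$ and $U$ is rough of order $0$, then $\inf E_0=0$, and $\inf E_\varepsilon\to0$ as $\varepsilon\to0$, uniformly in the measurement error.
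\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{eq:dist}
\operatorname{dist}_{L^2}(W\alpha,\B)\le c\rho_0(\alpha).
\end{equation}
Let $\phi=[\phi_u\ \ \phi_y]$ be orthogonal to $\B$, with $\|\phi\|_0=1$. Let $\xi$ solve $\nabla\xi=\phi_yC$ with $\xi(\tau)=0$. By \eqref{eq:key}, every solution of \eqref{eq:sys} satisfies
\[
0=-\xi(0)x(0)+\int(\phi_u+\phi_yD-\xi B)u .
\]
Since $x(0)$ and $u$ are arbitrary, $\xi(0)=0$ and $\phi_u+\phi_yD=\xi B$. Thus $\phi W=(\xi X)'$ and
\[
\int\phi W\alpha=-\int\xi X\dot\alpha .
\]

Fix $\chi\in C_c^\infty(\I)$ with $\int\chi=1$, and let $Qf$ be the primitive of $f-\chi\int f$ that vanishes at $0$. The map $Q$ is bounded from $H_0^i$ to $H_0^{i+1}$. Put
\[
\xi_0=Q\phi_y,\quad\xi_i=-Q\xi_{i-1},\quad\zeta=\xi-\sum_{i=0}^{L-1}\xi_iC_i .
\]
Then $\xi_i$ is bounded in $H_0^{i+1}$, uniformly in $\phi$. Since $\nabla(\xi_iC_i)=\dot\xi_iC_i+\xi_iC_{i+1}$, the sum telescopes to
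\[
\nabla\zeta=-\xi_{L-1}C_L+\chi\sum_{i=0}^{L-1}a_iC_i,
\]
with uniformly bounded constant rows $a_i$. So $\nabla\zeta$ is bounded in $H_0^L$. Starting from $\zeta\in H_0^1$ and repeatedly using $\dot\zeta=\nabla\zeta-\zeta A$, we find that $\zeta$ is bounded in $H_0^L$. By Proposition~\ref{prop:res},
\begin{multline*}
\Big|\int\xi X\dot\alpha\Big|\le\sum_{i=0}^{L-1}\|\xi_i\|_{i+1}\|C_iX\dot\alpha\|_{-1-i}\\
+\|\zeta\|_L\|X\dot\alpha\|_{-L}\le c\rho_0(\alpha).
\end{multline*}
Taking the supremum over $\phi$ proves \eqref{eq:dist}.

Let $\hat w$ be the orthogonal projection of $W\alpha$ onto $\B$. By \eqref{eq:dist}, the input of the trajectory $\hat w-\bar w$ on $\I$ and its output on $\I_0$ have norms at most $cE_0(\alpha)$. By \eqref{eq:obs}, the observability Gramian on $\I_0$ is invertible. So the initial state of this trajectory, and hence its output on $\I$, obey a bound of the same form. Together with \eqref{eq:dist}, this proves \eqref{eq:err} for $\varepsilon=0$.

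For $0\le j\le L$ we have $\|(\tilde W-W)\alpha^{(j)}\|_0\le c\varepsilon\|\alpha\|_{L+1}$. This gives $E_0\le cE_\varepsilon$, and thus \eqref{eq:err} in general. It also gives
\[
E_\varepsilon(\alpha)\le E_0(\alpha)+c\varepsilon\|\alpha\|_{L+1}.
\]
Under the additional hypotheses, Theorem~\ref{th:main} provides smooth $\alpha_\nu$ with $E_0(\alpha_\nu)\to0$. Letting first $\varepsilon\to0$ and then $\nu\to\infty$ completes the proof.
\end{proof}

\begin{remark}\rm
The last claim uses only that $\bar w=W\alpha$ for some $\alpha\in\mS$. It therefore also holds for the data and trajectories of Proposition~\ref{prop:zoh}. The functional $E_\varepsilon$ is continuous on $H^{L+1}$, where polynomials are dense. Minimizing the sum of the squares of its terms over polynomials of a given degree is a finite-dimensional least-squares problem. For exact data satisfying the hypotheses, the resulting outputs converge to $\bar y$ in $L^2$ as the degree grows.
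\end{remark}

\section{Conclusions}\label{sec:concl}
We characterized the bounded data for which the generalized solutions of $W\alpha^{(j)}=0$, $j=1,\dots,L$, generate the behavior of an observable system on a bounded horizon. With $L$ times boundedly differentiable data, generating the trajectories with input in $H^L$ takes $n+m(L+1)$ columns. With rough inputs, all $L^2$ trajectories are generated under a rank condition of size $n+m$. Under the assumptions of Theorem~\ref{th:limit}, $m+p+1$ columns generate them as $L^2$ limits.

We have not proved convergence rates in the polynomial degree or in the noise level. Obtaining such rates from a quantitative notion of roughness is a natural next step.

\begin{thebibliography}{99}
\bibitem{WRM} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol. 54, pp. 325--329, 2005.
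\bibitem{LM} V. G. Lopez and M. A. M\"uller, ``On a continuous-time version of Willems' lemma,'' in \emph{Proc. 61st IEEE Conf. Decision and Control}, 2022, pp. 2759--2764.
\bibitem{LMR} V. G. Lopez, M. A. M\"uller, and P. Rapisarda, ``An input-output continuous-time version of Willems' lemma,'' \emph{IEEE Control Syst. Lett.}, vol. 8, pp. 916--921, 2024.
\bibitem{RCW} P. Rapisarda, M. K. Camlibel, and H. J. van Waarde, ``A `fundamental lemma' for continuous-time systems, with applications to data-driven simulation,'' \emph{Syst. Control Lett.}, vol. 179, 105603, 2023.
\bibitem{SFRW} P. Schmitz, T. Faulwasser, P. Rapisarda, and K. Worthmann, ``A continuous-time fundamental lemma and its application in data-driven optimal control,'' \emph{Syst. Control Lett.}, vol. 194, 105950, 2024.
\bibitem{OSWF} A. Othmane, P. Schmitz, K. Worthmann, and K. Fla{\ss}kamp, ``A data-based image representation for continuous-time LTI systems,'' arXiv:2601.21606, 2026.
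\bibitem{RSW} T. Reis, P. Schmitz, and K. Worthmann, ``From data pencils to image representations of continuous-time LTI systems,'' arXiv:2611.27276, 2026.
\bibitem{Wak} M. Wakaiki, ``Data-driven stabilization of continuous-time systems with noisy input-output data,'' arXiv:2602.02992, 2026.
\bibitem{XNYX} J. Xie, Y.-H. Ni, Y. Yang, and B. Xu, ``Data-enabled policy and value iteration for continuous-time linear quadratic output feedback control,'' arXiv:2603.14386, 2026.
\bibitem{EZW} F. A. Engeln, M. Zag\'orowska, and J.-W. van Wingerden, ``Data-driven representation of continuous-time linear time-invariant behaviors via Hankel integral operators,'' arXiv:2611.09530, 2026.
\bibitem{Fri} K. O. Friedrichs, ``The identity of weak and strong extensions of differential operators,'' \emph{Trans. Amer. Math. Soc.}, vol. 55, pp. 132--151, 1944.
\bibitem{HP} M. Hairer and N. S. Pillai, ``Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths,'' arXiv:1104.5218, 2011.
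\bibitem{FS} P. Friz and A. Shekhar, ``Doob--Meyer for rough paths,'' arXiv:1205.2505, 2012.
\bibitem{BHOT} N. Boull\'e, D. Halikias, S. E. Otto, and A. Townsend, ``One-shot identification of analytic systems,'' arXiv:2611.30470, 2026.
\bibitem{vW} H. J. van Waarde, ``Beyond persistent excitation: Online experiment design for data-driven modeling and control,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 319--324, 2022.
\bibitem{SM} L. M. Silverman and H. E. Meadows, ``Controllability and observability in time-variable linear systems,'' \emph{SIAM J. Control}, vol. 5, pp. 64--73, 1967.
\bibitem{WBW} J. Wang, S. Baldi, and H. J. van Waarde, ``Online experiment design for continuous-time systems using generalized filtering,'' arXiv:2511.09386, 2025.
\end{thebibliography}

\end{document}
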